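# Minimizers of energy functionals: a short proof of Léonard's characterization, with corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex integral functional, extended to the dual of an Orlicz space over a σ-finite measure, is minimized under arbitrarily many linear constraints taken from that space. The conjugate $\gamma$ of the integrand is differentiable inside its domain, and is either steep or of bounded domain. Léonard described the minimizers by computing a biconjugate on a bidual space. We obtain them from one identity for the duality gap, read along a maximizing sequence.

- His main theorem ($\gamma$ even, subgradient constraints) is proved with two corrections. A cone is made smaller, and an approximation condition is restricted when the optimal density is not interior to the domain of the energy.
- Counterexamples show that each correction is needed. With finitely many constraints, the theorem holds as he stated it.
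- The same proof describes the minimizers for every constraint of finite energy, whether or not $\gamma$ is even. Almost everywhere limits replace his infinite force fields, which need not exist.

**Keywords:** maximum entropy, convex integral functionals, Orlicz spaces, singular forms, Bregman distance.

**Mathematics Subject Classification:** 49N15, 46E30, 52A41.

## 1. Introduction

Consider the problem of minimizing an energy

$$I(f)=\int_\Omega\gamma^*(f)\,dR$$

under a moment constraint $\int_\Omega\varphi f\,dR=x$. Formally, the solution is $f=\gamma'(\langle y,\varphi\rangle)$ for a Lagrange multiplier $y$. The multiplier may fail to exist. So may the minimizer, when $\varphi$ is not integrable enough. Léonard [L] restores the minimizer by extending $I$ to the dual of an Orlicz space, where it can acquire a singular part. His main result, [L, Theorem 7.6], describes the minimizers by means of generalized multipliers.

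**The aim of this article.** We give a short proof of that description. It uses no lemma of [L] and computes no biconjugate. Apart from basic integration theory and functional analysis, it quotes only the Yosida–Hewitt theorem on $L_\infty$.

The theorem is false as literally stated. We prove it under its original hypotheses with the two corrections given in Section 2. We also prove corrected forms of its companions [L, Theorems 9.2 and 10.4]. All references to [L] are to the text of February 2000, which we have not compared with the printed version.

**Earlier work.** The proof in [L] builds on [Lé1]. It identifies the biconjugate of $w\mapsto\int\gamma(w)\,dR$, then its subdifferential, and treats positive and negative parts separately. The later papers [Lé2, Lé3] also go through the biconjugate. They allow convex constraint sets and integrands depending on $\omega$, which we do not consider.

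Our ingredients are known. The gap identity is a relative of the Pythagorean relations of Topsøe [To] and Csiszár [Cs1, Cs2]. The closest work is that of Csiszár and Matúš [CM], who use Bregman distances and generalized dual solutions for finitely many constraints, without singular forms. Extracting an almost everywhere limit from convex combinations follows Delbaen and Schachermayer [DS] and Kramkov and Schachermayer [KS]. An optimality condition on the singular part like ours appears in utility maximization [BF]. Our contribution is to combine these ideas into a direct proof, and to find the corrections.

## 2. Motivations and description of the main results

Let $(\Omega,\mathcal A,R)$ be a σ-finite measure space, which we may take complete. Functions are measurable and are identified when equal a.e. The function $\gamma:\mathbb R\to[0,\infty]$ is convex, lower semicontinuous and differentiable in the interior of its domain, with

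$$\gamma(0)=0,\qquad 0<\gamma(a)+\gamma(-a)<\infty\quad\text{for some }a>0.\tag{2.1}$$

We extend $\gamma$ and $\gamma'$ by monotone limits to the endpoints of $\operatorname{dom}\gamma$, finite or not. Call $\gamma$ *steep* if $\gamma'$ is infinite at each finite endpoint. We assume throughout that

$$\gamma\text{ is steep or }\operatorname{dom}\gamma\text{ is bounded.}\tag{2.2}$$

This holds for every even $\gamma$, and also under the hypothesis (9.1) of [L, Theorem 9.2].

**The energy.** Put $\gamma_o(s)=\max(\gamma(s),\gamma(-s))$. Let $U=L_{\gamma_o}$ be the Orlicz space with norm $\|w\|=\inf\{\beta>0;\int\gamma_o(w/\beta)\,dR\le1\}$. Set

$$\Phi(w)=\int\gamma(w)\,dR,\qquad D=\{w\in U;\ \Phi(w)<\infty\}.$$

Each $\ell$ in the topological dual $U'$ is uniquely written $\ell=fR+k$, with $k$ in the space $U^s$ of singular forms (Section 4). Its energy is

$$\bar I(\ell)=I(f)+\sigma(k),\qquad \sigma(k)=\sup_{w\in D}\langle k,w\rangle.$$

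**The constraint.** Let $\mathcal X$ be the algebraic dual of a vector space $\mathcal Y$. Let $\varphi:\Omega\to\mathcal X$ be such that $V=\{\langle y,\varphi\rangle;\,y\in\mathcal Y\}\subset U$. Define $T:U'\to\mathcal X$ by $\langle T\ell,y\rangle=\langle\ell,\langle y,\varphi\rangle\rangle$. We denote by $\mathcal S(x)$ the set of solutions, of finite energy, to

$$\text{minimize }\bar I(\ell)\text{ subject to }T\ell=x,\ \ell\in U'.$$

The dual value is $\Lambda^*(x)=\sup_y\{\langle x,y\rangle-\Phi(\langle y,\varphi\rangle)\}$. The constraint $x$ is *admissible* if $\Lambda^*(x)<\infty$. It is a *subgradient constraint* if moreover $\Lambda^*$ has a subgradient at $x$ in the algebraic dual of $\mathcal X$.

**The shape of the minimizers.** A real number $g$ is *normal at* $s$ if $g=0$, or if $s$ is a finite endpoint of $\operatorname{dom}\gamma$ and $gs>0$. Thus, for real $s$, the subgradients of $\gamma$ at $s$ are the real numbers $\gamma'(s)+g$ with $g$ normal at $s$. For a function $u$ on $\Omega$ and a function $\zeta$ on $U^s$, let

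$$K(u,\zeta)=\{gR+k\in U';\ g\in L_1\text{ is normal at }u\text{ a.e.},\ \zeta(k)=\sigma(k)<\infty\}.$$

The formula to be proved is

$$\mathcal S(x)=\{\ell\in\gamma'(u)R+K(u,\zeta);\ T\ell=x\}.\tag{2.3}$$

**Definition 2.1** ([L, Definition 7.5]). Let $\gamma$ be even. A pair $(u,\zeta)$ is an *admissible dual parameter* if:

1. $u=\langle z,\varphi\rangle$ for a linear form $z$ on $\mathcal X$;
2. $\Phi(u)<\infty$ and $I(\gamma'(u))<\infty$;
3. $\zeta$ is a continuous linear form on $U^s$;
4. for any $\varepsilon>0$ and finitely many $q_i\in L_{\gamma^*}$, $k_i\in U^s$, some $v\in V\cap D$ satisfies $|\int q_i(u-v)\,dR|\le\varepsilon$ and $|\zeta(k_i)-\langle k_i,v\rangle|\le\varepsilon$ for all $i$.

In place of $K$, Léonard uses the cone

$$K^\circ(u,\zeta)=\{\ell\in U';\ \langle\ell,h\rangle\le0\text{ whenever }u+h\in D\text{ and }\zeta+h\in\overline D\}.$$

Here functions act as forms on $U^s$, and $\overline D$ is the weak* closure of $D$ in $(U^s)'$. For even $\gamma$, his Theorem 7.6 makes three assertions.

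- $\mathcal S(x)$ is nonempty exactly when $x$ is admissible.
- Every subgradient constraint has an admissible dual parameter for which (2.3) holds with $K^\circ$.
- For any admissible dual parameter and any $\ell\in\gamma'(u)R+K^\circ$, the constraint $x=T\ell$ is admissible. If it is a subgradient constraint, (2.3) holds with $K^\circ$.

**The two corrections.** First, $K^\circ$ must be replaced by $K$, since it can produce forms which are not minimizers (Example 9.1). Second, in the existence assertion, condition 4 cannot be required for all $q_i\in L_{\gamma^*}$ (Example 9.2). We obtain it for those $q_i$ along which $\gamma'(u)$ can move both ways with finite energy.

With these changes, the three assertions are Theorems 5.1 and 7.1. The converse no longer needs to assume that $x$ is a subgradient constraint.

**Outline of the paper.** Sections 3 to 5 prove existence and the gap identity (5.1). Section 6 proves (2.3) and its converse for every admissible constraint. Section 7 deduces the corrected theorem of Léonard, and Section 8 treats relative entropy. The counterexamples, on which no proof depends, are in Section 9.

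## 3. Minimization of a convex conjugate

Let $x$ be admissible and $c=\Lambda^*(x)\ge0$. If $\langle y,\varphi\rangle=0$ a.e., then $t\langle x,y\rangle\le c$ for all real $t$, so $\langle x,y\rangle=0$. Hence $x$ acts as a linear form on $V$. The function

$$\delta(v)=c-\langle x,v\rangle+\Phi(v),\qquad v\in V,$$

is convex, with infimum $0$. A sequence in $V\cap D$ is *maximizing* if $\delta(v_n)\to0$.

**Lemma 3.1.** *There is $\ell\in U'$ with $T\ell=x$ and $\ell\le c+\Phi$ on $U$.*

*Proof.* The function $p(w)=\inf_{t>0}(c+\Phi(tw))/t$ is finite, nonnegative and positively homogeneous on $U$. It is subadditive by convexity of $\Phi$: combine $t_1$ and $t_2$ into $t$ with $1/t=1/t_1+1/t_2$. Since $x\le p$ on $V$, the Hahn–Banach theorem extends $x$ to a linear form $\ell\le p\le c+\Phi$. This form is continuous because $\Phi\le1$ on the open unit ball. ∎

**Lemma 3.2.** *A subgradient constraint has a maximizing sequence with $\sup_n\Phi(v_n)<\infty$.*

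*Proof.* Let $z\in\partial\Lambda^*(x)$ and $m=\langle z,x\rangle-c+1$. For $0<t<1$,

$$\Lambda^*((1-t)x)\ge c-t\langle z,x\rangle>(1-t)c-tm.$$

So some $v\in V$ satisfies $(1-t)\langle x,v\rangle-\Phi(v)\ge(1-t)c-tm$, that is,

$$(1-t)\,\delta(v)+t\,\Phi(v)\le tm.$$

Both terms on the left are nonnegative. Take $t=1/n$. ∎

## 4. Duality in Orlicz spaces

The two lemmas below are known; see [Ro], [Koz] and [L, Theorem 4.7, Lemma 6.1]. We prove them for completeness, and the gluing argument in the second is taken from these sources.

A form $k\in U'$ is *singular* if, for every $w\in U$, there are sets $\Omega_n\uparrow\Omega$ such that $\langle k,h\rangle=0$ whenever $|h|\le|w|1_{\Omega_n}$.

**Result** (Yosida–Hewitt [YH]). *For every $\lambda\in L_\infty(R)'$ there are $p\in L_1(R)$ and sets $\Omega_n\uparrow\Omega$ such that $\langle\lambda,\beta\rangle=\int p\beta\,dR$ for each $\beta\in L_\infty$ vanishing outside one of the $\Omega_n$.*

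**Lemma 4.1.** *Each $\ell\in U'$ is uniquely written $fR+k$, where $fw\in L_1$ for all $w\in U$ and $k$ is singular.*

*Proof.* By σ-finiteness $U$ contains a strictly positive function, so every element of $U$ is dominated by one. For $w>0$ in $U$, apply the result above to $\beta\mapsto\langle\ell,\beta w\rangle$. This gives $f_w$ with $f_ww\in L_1$, and sets $\Omega_n\uparrow\Omega$, such that

$$\langle\ell,h\rangle=\int f_wh\,dR\qquad\text{whenever }|h|\le w1_{\Omega_n}.$$

Testing with $h=\min(w,w')1_A$ shows that $f_w=f_{w'}$. Call this function $f$. For $|h|\le w$ we have $\int fh\,dR=\lim_n\langle\ell,h1_{\Omega_n}\rangle$. Hence $fR$ is continuous and $\ell-fR$ is singular. Uniqueness holds because singular forms make up a vector space, and $fR$ is singular only if $f=0$. ∎

The singular parts of [L] are singular in our sense, so the two decompositions agree. We record two estimates.

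If $k$ is singular and $\int\gamma_o(w)\,dR<\infty$, then $\langle k,w\rangle=\langle k,w1_{\Omega\setminus\Omega_n}\rangle$, and $\|w1_{\Omega\setminus\Omega_n}\|\le1$ for large $n$. Therefore

$$|\langle k,w\rangle|\le\|k\|.\tag{4.1}$$

If $I(f)<\infty$, then $fR\in U'$, by Young's inequality $|fw|\le\gamma^*(f)+\gamma_o(w)$.

**Lemma 4.2.** *For every $\ell\in U'$, $\ \bar I(\ell)=\sup_{w\in U}\{\langle\ell,w\rangle-\Phi(w)\}$.*

*Proof.* Write $\ell=fR+k$. The supremum is at most $\bar I(\ell)$ by Young's inequality.

Conversely, let $w,w'\in D$, and take sets $\Omega_n$ associated with $k$ and $w-w'$. Let $w_n$ equal $w$ on $\Omega_n$ and $w'$ elsewhere. Then $\langle k,w_n\rangle=\langle k,w'\rangle$, and dominated convergence gives

$$\langle\ell,w_n\rangle-\Phi(w_n)\to\int(fw-\gamma(w))\,dR+\langle k,w'\rangle.$$

The supremum of the last term is $\sigma(k)$. For the integral, enumerate the rationals of $\operatorname{dom}\gamma$ as $s_1=0,s_2,\dots$, and take sets $E_m\uparrow\Omega$ of finite measure. On $E_m$, let $w$ be the first of $s_1,\dots,s_m$ which maximizes $fs-\gamma(s)$. Put $w=0$ elsewhere. As $m\to\infty$, the integral increases to $I(f)$ by monotone convergence. ∎

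Apply this lemma to $\gamma_o$ and use $\|w\|\le1+\int\gamma_o(w)\,dR$. This gives $\int\gamma_o^*(f)\,dR\le1$ when $\|\ell\|\le1$. The densities $f$ in Lemma 4.1 are therefore the elements of $L_{\gamma_o^*}$.

## 5. The minimization problem

**Theorem 5.1.** *The set $\mathcal S(x)$ is nonempty if and only if $x$ is admissible. It is then convex and weak\* compact, and the minimal energy is $\Lambda^*(x)$.*

*Proof.* By Lemma 4.2, $\bar I(\ell)\ge\Lambda^*(x)$ whenever $T\ell=x$. For admissible $x$, Lemma 3.1 provides a form attaining this bound. Then $\mathcal S(x)=\{\ell;\ T\ell=x,\ \ell\le\Lambda^*(x)+\Phi\}$ is convex, weak* closed and bounded. ∎

**The gap identity.** Put

$$b(t,r)=\gamma^*(t)+\gamma(r)-tr\ge0.$$

It vanishes exactly when $t\in\partial\gamma(r)$. Let $\ell=fR+k$ have finite energy, and let $x=T\ell$. For $v\in V\cap D$ we have $\langle x,v\rangle=\int fv\,dR+\langle k,v\rangle$, and therefore

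$$\big[\bar I(\ell)-\Lambda^*(x)\big]+\delta(v)=\int b(f,v)\,dR+\big[\sigma(k)-\langle k,v\rangle\big].\tag{5.1}$$

All four terms are nonnegative. So the left side tends to zero along a sequence exactly when both terms on the right do. The characterization rests on this observation.

## 6. Characterization of the minimizers I

In this section $\gamma$ need not be even.

**Definition 6.1.** A pair $u:\Omega\to[-\infty,\infty]$, $\zeta:U^s\to[-\infty,\infty]$ is a *Bregman parameter* if there is a sequence $(v_n)$ in $V\cap D$ such that:

1. $v_n\to u$ a.e., and $\zeta$ is a cluster point of $(v_n)$ for pointwise convergence on $U^s$;
2. $\gamma'(u)$ is finite a.e., $I(\gamma'(u))<\infty$, and $\int b(\gamma'(u),v_n)\,dR\to0$.

This definition does not involve $x$. For finite $u$, the last integrand is the Bregman distance $\gamma(v_n)-\gamma(u)-\gamma'(u)(v_n-u)$.

Write $v_n=\langle y_n,\varphi\rangle$. The map $\xi\mapsto\lim_n\langle y_n,\xi\rangle$ is linear on the subspace of $\mathcal X$ where the limit exists in $\mathbb R$. Extending it linearly gives a form $z$ with

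$$u=\langle z,\varphi\rangle\quad\text{a.e. on }\{|u|<\infty\}.\tag{6.1}$$

We shall also use the following identities. If $t=\gamma'(s)+g$ is real, with $g$ normal at $s$, then for $r\in\operatorname{dom}\gamma$,

$$\gamma^*(t)=\gamma^*(\gamma'(s))+gs,\qquad b(t,r)=b(\gamma'(s),r)+g(s-r).\tag{6.2}$$

The terms containing $g$ are nonnegative, and are read as $0$ if $g=0$. For $g\ne0$, the identities follow from $\gamma^*(t)=ts-\gamma(s)$.

The next lemma is a variant of [DS, Lemma A1.1].

**Lemma 6.2.** *Suppose that for a.e. $\omega$ the real sequence $(v_n(\omega))$ is bounded below or bounded above. Then some sequence $w_n\in\operatorname{conv}(v_n,v_{n+1},\dots)$ converges a.e. in $[-\infty,\infty]$.*

*Proof.* Replace $v_n$ by $v_n-\inf_jv_j$ where this infimum is finite, and by $\sup_jv_j-v_n$ elsewhere. This commutes with convex combinations, so we may assume $v_n\ge0$.

Let $P$ be a probability equivalent to $R$. Let $m_n$ be the infimum of $\int e^{-w}\,dP$ over $\operatorname{conv}(v_n,v_{n+1},\dots)$, and choose $w_n$ attaining it within $1/n$. The sequence $(m_n)$ is nondecreasing and bounded. For $n\le p$, the function $(w_n+w_p)/2$ is a competitor for $m_n$, whence

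$$\int\big(e^{-w_n/2}-e^{-w_p/2}\big)^2\,dP\le m_p-m_n+2/n.$$

So $(e^{-w_n/2})$ converges in $L_2(P)$, and a subsequence converges a.e. ∎

**Lemma 6.3.** *Let $(v_n)$ be maximizing for $x$, with $v_n\to u$ a.e. Let $fR+k\in\mathcal S(x)$. Then $\langle k,v_n\rangle\to\sigma(k)$, and $f=\gamma'(u)+g$ with $g\in L_1$ normal at $u$ a.e. Moreover, condition 2 of Definition 6.1 holds.*

*Proof.* By (5.1), $\langle k,v_n\rangle\to\sigma(k)$ and $\int b(f,v_n)\,dR\to0$. Along a subsequence, $b(f,v_n)\to0$ a.e.

Where $u$ is finite, lower semicontinuity gives $b(f,u)=0$, so $f\in\partial\gamma(u)$. Where $u$ is infinite, division by $v_n$ gives $f=\lim\gamma(v_n)/v_n=\gamma'(u)$. In both cases $f=\gamma'(u)+g$ with $g$ normal at $u$.

By (6.2), with $a$ as in (2.1),

$$\gamma^*(\gamma'(u))+a|g|\le\gamma^*(f),\qquad b(\gamma'(u),v_n)\le b(f,v_n).$$

Integration gives the remaining claims. ∎

**Theorem 6.4.** *Assume (2.1) and (2.2).*

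*(a) Let $(u,\zeta)$ be a Bregman parameter and $\ell\in\gamma'(u)R+K(u,\zeta)$. Then $x=T\ell$ is admissible and (2.3) holds.*

*(b) Every admissible $x$ has a Bregman parameter for which (2.3) holds. If $x$ is a subgradient constraint, the parameter can be chosen with $\int\gamma(u)\,dR<\infty$.*

*Proof.* (a) Write $\ell=fR+k$ with $f=\gamma'(u)+g$. By (6.2), $\bar I(\ell)<\infty$, so $x$ is admissible.

If $\gamma$ is steep, then $g=0$ because $\gamma'(u)$ is finite. Otherwise $\operatorname{dom}\gamma$ is bounded, and $\int g(u-v_n)\,dR\to0$ by dominated convergence. In either case, (6.2) gives $\int b(f,v_n)\,dR\to0$.

Take any $\ell'=f'R+k'\in\mathcal S(x)$. Pass to a subsequence along which $\langle k,v_n\rangle\to\zeta(k)=\sigma(k)$ and $\langle k',v_n\rangle\to\zeta(k')$. The right side of (5.1), written for $\ell$, tends to zero. Hence $\ell\in\mathcal S(x)$ and the subsequence is maximizing. Lemma 6.3 then gives $\ell'\in\gamma'(u)R+K(u,\zeta)$. Since $\ell$ can be any element of the right side of (2.3), both inclusions are proved.

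(b) Take $\ell=fR+k\in\mathcal S(x)$ and a maximizing sequence $(v_n)$. By (5.1), we may assume that $b(f,v_n)\to0$ a.e.

For $t\in\operatorname{dom}\gamma^*$, the convex function $b(t,\cdot)$ is not constant, since $\gamma$ is not linear. It therefore tends to $+\infty$ at one end of the line at least. So Lemma 6.2 applies to $(v_n)$. As $\delta$ is convex, we obtain a maximizing sequence which converges a.e. to some $u$.

By Tychonoff's theorem, this sequence has a cluster point $\zeta$ in $[-\infty,\infty]^{U^s}$. Lemma 6.3 shows that $(u,\zeta)$ is a Bregman parameter and that $\ell\in\gamma'(u)R+K(u,\zeta)$. Part (a) gives (2.3).

For a subgradient constraint, start from the sequence of Lemma 3.2. Its bound on $\Phi$ passes to convex combinations, and then to $u$ by Fatou's lemma. ∎

**Comments.** For steep $\gamma$, all the minimizers have density $\gamma'(u)$. Under [L, (9.1)] the theorem says more, with $\kappa=-\gamma'(-\infty)\in(0,\infty)$.

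- Since $\gamma^*$ is finite on $[0,\infty)$, we have $u<+\infty$ a.e.
- The density is $\gamma'(\langle z,\varphi\rangle)$ on $\{u>-\infty\}$ and $-\kappa$ on $\{u=-\infty\}$. The latter set has finite measure because $\gamma^*(-\kappa)>0$.
- Since $D$ contains the nonpositive elements of $U$, $\sigma(k)<\infty$ forces $k\ge0$.

This is the shape given in [L, Theorem 9.2]. That theorem also asserts that $\gamma(u)$ is integrable on $\{u>-\infty\}$, and that $\{u=-\infty\}$ comes from a force field. Examples 9.3 and 9.4 refute these two assertions.

## 7. Characterization of the minimizers II

We now prove the corrected form of [L, Theorem 7.6]. Its first assertion is Theorem 5.1.

**Theorem 7.1.** *Assume (2.1), with $\gamma$ even.*

*(a) Let $x$ be a subgradient constraint. Then (2.3) holds for a Bregman parameter $(u,\zeta)$ which satisfies conditions 1–3 of Definition 2.1. It satisfies condition 4 for all test functions $q$ such that*

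$$I(\gamma'(u)+tq)+I(\gamma'(u)-tq)<\infty\quad\text{for some }t>0.\tag{7.1}$$

*In particular, $(u,\zeta)$ is an admissible dual parameter if $\gamma'(u)$ is interior to the domain of $I$ in $L_{\gamma^*}$. This is always so when $\gamma^*$ is finite and satisfies the $\Delta_2$-condition (globally, if $R$ is unbounded).*

*(b) Let $(u,\zeta)$ be any admissible dual parameter and $\ell\in\gamma'(u)R+K(u,\zeta)$. Then $x=T\ell$ is a subgradient constraint and (2.3) holds.*

*Proof.* (a) Take the parameter of Theorem 6.4(b), with $\int\gamma(u)\,dR<\infty$. As $\gamma(\pm\infty)=\infty$, the function $u$ is finite a.e. Conditions 1 and 2 follow from (6.1) and Definition 6.1. By (4.1), $\zeta$ is linear and of norm at most $1$, which is condition 3.

Put $f=\gamma'(u)$ and let $q$ satisfy (7.1). Young's inequality for $(f\pm tq)v_n$ gives

$$t|qv_n|\le b(f,v_n)+\gamma^*(f+tq)+\gamma^*(f-tq).$$

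The right side converges in $L_1$, so $qv_n\to qu$ in $L_1$ by Vitali's theorem. Condition 4 follows, since $\zeta$ is a cluster point of $(v_n)$. Under the $\Delta_2$-condition, $I$ is finite on all of $L_{\gamma^*}$.

(b) Define a linear form on $U'$ by $\eta(fR+k)=\int fu\,dR+\zeta(k)$. By condition 4, $\eta$ is a pointwise limit of elements of $V\cap D$. Hence $\zeta\le\sigma$, and $\eta$ vanishes on $\ker T$. So $\eta=z'\circ T$ for a linear form $z'$ on $\mathcal X$. For every $\ell'=fR+k\in U'$,

$$\bar I(\ell')-\langle z',T\ell'\rangle+\Phi(u)=\int b(f,u)\,dR+\big[\sigma(k)-\zeta(k)\big]\ge0.\tag{7.2}$$

The right side vanishes exactly when $\ell'\in\gamma'(u)R+K(u,\zeta)$. Here the normal part $g$ is automatically integrable, since $a|g|\le gu\in L_1$.

It vanishes at $\ell$, so the minimizers for $x$ are the equality cases with $T\ell'=x$. This is (2.3). By Theorem 5.1, (7.2) also gives $\Lambda^*\ge z'-\Phi(u)$, with equality at $x$. Thus $z'\in\partial\Lambda^*(x)$. ∎

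**Comparison of the cones.** Let $(u,\zeta)$ be a parameter as in (a) or (b), so that $\zeta\in\overline D$.

(i) *We have $K\subset K^\circ$.* Let $gR+k\in K$, $u+h\in D$ and $\zeta+h\in\overline D$. Then $gh\le0$ and $\langle k,h\rangle\le\sigma(k)-\zeta(k)=0$. So our necessary condition on the minimizers implies the one written with $K^\circ$.

(ii) *If $\gamma$ is finite, then $K^\circ\subset U^s$.* Test with $h=\pm1_A$, where $A\subset\{|u|\le n\}$ has finite measure. Singular forms vanish on $h$, by (4.1) applied to its multiples. It follows that the density of any element of $K^\circ$ is zero.

By (4.1), all of $\gamma'(u)R+K^\circ$ then has finite energy. The same is true if $I$ is finite on $L_{\gamma^*}$. In these two cases, the admissibility of $x$ in Léonard's converse holds even for $K^\circ$. Otherwise we claim it only for $K$.

(iii) *If $V$ is finite-dimensional, neither correction changes anything.* Such a space is closed under both kinds of limit used above. So $u\in V$ and $\zeta(k)=\langle k,u\rangle$, and condition 4 holds with $v=u$. Now $K^\circ$ is the normal cone of $D$ at $u$. For $\ell\in K^\circ$, the form $\gamma'(u)R+\ell$ is a subgradient of $\Phi$ at $u$. By Lemma 4.2 it gives equality in (7.2), so $\ell\in K$.

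## 8. Extended relative entropy

Let $R$ be a probability and $\gamma(s)=e^s-s-1$. The assumption $V\subset U$ means that each $|\langle y,\varphi\rangle|$ has a finite exponential moment. For $Q=qR+k\ge0$ in $U'$ with $\langle Q,1\rangle=1$, set

$$\overline H(Q\mid R)=\int q\log q\,dR+\sup\Big\{\langle k,w\rangle;\ w\ge0,\ \int e^w\,dR<\infty\Big\}.$$

Let $\mathcal M(x)$ be the set of its minimizers, of finite entropy, subject to $TQ=x$. Put

$$\Gamma^*(x)=\sup_y\Big\{\langle x,y\rangle-\log\int e^{\langle y,\varphi\rangle}\,dR\Big\}.$$

The following corrects [L, Theorem 10.4]. Bregman parameters now refer to the constraint function $(1,\varphi)$.

**Corollary 8.1.** *The set $\mathcal M(x)$ is nonempty if and only if $\Gamma^*(x)<\infty$. It is then convex and weak\* compact, and*

$$\mathcal M(x)=\{e^uR+k;\ k\in U^s,\ \zeta(k)=\sigma(k)<\infty,\ T(e^uR+k)=x\}$$

*for a Bregman parameter with $\int e^u\,dR=1$. These forms $k$ are nonnegative. Conversely, for any such parameter, the formula holds whenever its right side is nonempty.*

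*Proof.* Singular forms vanish on constants by (4.1), so $\langle Q,1\rangle=1$ means $\int q\,dR=1$. By the definition of singular forms, $Q\ge0$ exactly when $q\ge0$ and $k\ge0$.

If $Q\ge0$ and $\langle Q,1\rangle=1$, then $\bar I(Q-R)=\overline H(Q\mid R)$. Indeed, $\gamma^*(q-1)=q\log q-q+1$, and $D$ is stable under $w\mapsto w_+$. If $Q\not\ge0$, then $\bar I(Q-R)=\infty$, because $\gamma^*=\infty$ on $(-\infty,-1)$ and $D$ contains every nonpositive element of $U$.

Thus $\mathcal M(x)=R+\mathcal S(0,x-TR)$ for the constraint function $(1,\varphi)$. The dual value is

$$\sup_{\lambda,y}\Big\{\langle x,y\rangle+\lambda+1-e^\lambda\int e^{\langle y,\varphi\rangle}\,dR\Big\}=\Gamma^*(x).$$

Apply Theorems 5.1 and 6.4. ∎

## 9. Four counterexamples

In the first three examples, $\Omega=\{1,2,\dots\}$ and $R(\{j\})=e^{-j}j^{-3}$. Put $\iota(j)=j$ and $\theta(s)=e^{|s|}-|s|-1$, and note that $\int\iota e^\iota\,dR<\infty$.

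Let $k_o(w)$ be the limit of $w(j)/j$ along a free ultrafilter. If $\int\theta(w)\,dR<\infty$, then $|w(j)|\le j+3\log j$ for large $j$. Hence

$$|k_o(w)|\le1=k_o(\iota),\tag{9.1}$$

and $k_o$ is a nonzero singular form on $L_\theta$.

**Example 9.1 (the cone $K^\circ$ is too large).** Take $\gamma=\theta$. Let $\mathcal Y=V$ be the finitely supported sequences, with $\langle y,\varphi(j)\rangle=y_j$. Then $T\ell$ determines the density of $\ell$ and ignores its singular part.

For $x=T(\gamma'(\iota)R)$ we have $\mathcal S(x)=\{\gamma'(\iota)R\}$, since $\sigma(k)>0$ for $k\ne0$. Truncation shows that $(\iota,0)$ is an admissible dual parameter. By Theorem 7.1(b), $x$ is a subgradient constraint.

Suppose that (2.3) holds with $K^\circ$ for some admissible $(u,\zeta)$. By (ii) of Section 7, $u=\iota$. By (9.1), $k_o\in K^\circ(\iota,\zeta)$ whatever $\zeta$ is. Since $Tk_o=0$, the form $\gamma'(\iota)R+k_o$ would be a minimizer, which it is not.

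The faulty step is [L, Lemma 3.1(e)]. It infers a Fenchel equality on the bidual from a subgradient inequality with increments in $U$ only.

**Example 9.2 (condition 4 can fail).** Take $\gamma^*=\theta$. Then $\gamma$ satisfies $\Delta_2$, so $D=U$ and $U^s=K^\circ=\{0\}$. Let $q=(-2,2,3,4,\dots)\in L_\theta$, and let

$$\mathcal Y=V=\Big\{v\in U;\ \int qv\,dR=0\Big\},$$

with $\varphi(j)$ the evaluation at $j$. The kernel of $T$ is spanned by $qR$. Put $u_o=\theta'(\iota)=e^\iota-1\in U$ and

$$\lambda=-\int qu_o\,dR=2(1-e^{-1})-\sum_{j\ge2}(1-e^{-j})j^{-2}>0.$$

The form $\eta(f)=\int fu_o\,dR+\lambda k_o(f)$ vanishes at $q$, so it factors through $T$. Convexity and (9.1) give $I(f)\ge I(\iota)+\eta(f-\iota)$ for all $f\in L_\theta$. Hence $x=T(\iota R)$ is a subgradient constraint. Its minimizer is $\iota R$, which is unique by strict convexity.

Suppose that an admissible $(u,\zeta)$ satisfies $T(\gamma'(u)R)=x$. Theorem 7.1(b) gives $\gamma'(u)=\iota$, so $u=u_o$. Condition 4, tested with $q$, then gives $\lambda=0$, a contradiction. So no admissible dual parameter represents $x$.

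The gap in [L] is that its Proposition 7.4 is applied without checking the condition $\zeta_1^s=0$.

**Example 9.3 (the multiplier need not be integrable).** Take $\gamma(s)=e^s-s-1$ and $V$ as in Example 9.1. Let $u(j)=-1/R(\{j\})$. The constraint $x=T((e^u-1)R)$ is admissible, since $\gamma^*\le1$ on $[-1,0]$. The density of its minimizer is $e^u-1$, which determines $u$. But $u$ is finite everywhere and $\int\gamma(u)\,dR=\infty$.

This contradicts [L, Theorem 9.2], through condition 2 of its Definition 9.1. After normalizing $R$ and $e^u$, it also contradicts [L, Theorem 10.4].

**Example 9.4 (force fields need not exist).** Keep $\gamma(s)=e^s-s-1$. According to [L, Theorems 9.2 and 10.4], the set where the optimal density is $>-1$ is, up to a null set, the common zero set of countably many measurable functions $\langle n,\varphi\rangle$, with $n$ linear on $\mathcal X$.

Let $\mathcal Y$ be the finitely supported sequences, and let $\varphi$ be the inclusion in $\mathcal X=\mathbb R^{\mathbb N}$ of $\Omega=\Omega_0\cup\Omega_1$, where

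$$\Omega_0=\{e_1,e_2,\dots\},\qquad\Omega_1=\prod_{j\ge1}\{2^m;\ m\in\mathbb N,\ j\le m<j+4^j\}.$$

Here $e_j$ is the $j$th unit vector. Let $\rho$ be a probability on $\Omega_0$ charging every point, and let $\pi$ be the product of the uniform laws on $\Omega_1$. Take $R=(\rho+\pi)/2$ and $x=T(\rho-R)$, which is admissible.

Let $fR+k$ be a minimizer, and put $Q=(1+f)R\ge0$. The coordinates are bounded, so $k$ vanishes on them. The constraint gives

$$2^jQ(\Omega_1)\le\int\omega_j\,dQ=\rho(\{e_j\})\le1\qquad\text{for all }j.$$

Thus $Q(\Omega_1)=0$ and $Q=\rho$. So $f=1$ on $\Omega_0$ and $f=-1$ a.e. on $\Omega_1$.

Now let $n$ be linear, measurable on $\Omega$, and zero on $\Omega_0$. Changing finitely many coordinates does not change $n$. By Kolmogorov's zero–one law, $n$ equals a constant $\alpha$ on a set $A\subset\Omega_1$ with $\pi(A)=1$. The set $\{\omega\in\Omega_1;\ 2\omega\in A\}$ has probability $\prod_j(1-4^{-j})>0$, so it meets $A$. Hence $2\alpha=\alpha$, and $n=0$ a.e. on $\Omega_1$. No countable family of such forms can therefore have $\Omega_0$ as its common zero set, even up to a null set.
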